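\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hb}{\mathcal{H}_{\mathrm{base}}}
\newcommand{\Hc}[1]{\mathcal{H}_{\mathrm{comp}}^{#1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\wh}{\widehat}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Sample Complexity from a Single Comparison:\\
A Short Proof of PAC Learnability for Compositional Function Trees}
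\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbolic regression fits data with expression trees over a finite vocabulary of operators.
The main theorem of Kocabay, Akku\c{s} and Yal\c{c}{\i}n (2026) states that depth-$d$ trees with $L$-Lipschitz operators and bounded affine leaves generalize at rate $\mathcal O(L^d/\sqrt n)$.
Their proof applies vector contraction, a product lemma and a union lemma at every level, and then scalar contraction and symmetrization.
We replace this chain by one application of an elementary lemma, which swaps each data point for a Gaussian term that is linear in the leaves.
The only inequality we import is McDiarmid's.
The proof covers operators such as $\cos$ and $\exp$, for which the original union lemma fails.
For $K$ operators of arity $b\ge2$ that vanish at the origin, it lowers the prefactor from $(Kb\sqrt2\,L)^{d-1}$ to order $(bL)^{d-1}\sqrt{\log 2K}$.
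The same lemma recovers their explicit Rademacher depth bound with its original constant.
\end{abstract}

\section{Introduction}
A formula found by symbolic regression is useful only if its fit persists on new data.
The learner chooses both an arrangement of operators and a set of real coefficients, so a guarantee has to be uniform over both choices.
\citet[Theorem~4.9]{kay} give such a guarantee.
If predictions and labels are bounded by $B$, the risk of every depth-$d$ tree exceeds its empirical risk by at most $\mathcal O(BL^d/\sqrt n)$ plus a confidence term.

Their proof rests on a long chain of tools.
Symmetrization introduces random signs, and scalar contraction removes the loss.
Each level of the tree is then removed by a union lemma, the vector-contraction inequality of \citet{maurer}, and a product lemma.
The constant in Maurer's inequality comes in turn from the sharp Khintchine inequality of \citet{szarek}.

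We show that the tree need not be taken apart level by level.
Two trees with the same operators differ by at most $L^{d-1}$ times the Euclidean distance between their leaf values.
Two trees with different operators differ by at most a constant.
Both cases are dominated by the increments of one Gaussian process, which has a variable for each leaf and a variable for each arrangement of operators.
We compare the losses with this process directly, and its supremum is easy to bound.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the generalization bound (Theorem~\ref{thm:gen}) by applying a short swap lemma (Lemma~\ref{lem:swap}) once.
The proof has no recursion on complexities, no Khintchine inequality, no ghost sample and no separate contraction for the loss.
\item The bound is explicit and needs no centering of the operators.
It is free of the factor $(\sqrt2K)^{d-1}$ that the original $\mathcal O(\cdot)$ absorbs.
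\item We also derive the depth bound $\Rad_S(\Hc d)\le(Kb\sqrt2\,L)^{d-1}\Rad_S(\Hc1)$ for every arity (Theorem~\ref{thm:depth}).
It is no longer a step toward generalization.
Its proof is complete, but it is a condensed form of the known argument; the simplification we claim concerns Theorem~\ref{thm:gen}.
\end{itemize}

\paragraph{Printed versus corrected statements.}
The statements of \citet{kay} need three corrections, and Appendix~\ref{app:examples} gives a counterexample for each.
If the hidden constant is independent of $\delta$, the confidence term needs the coefficient $4B^2$, the range of the loss, in place of $B^2$.
If it is independent of $L$, the shorthand $L^d$ needs a normalization such as $L\ge1$; our explicit bound holds for all $L$.
Finally, the multiplicative depth bound fails without some centering.
We prove it when the operators vanish at the origin and zero is an allowed leaf, as it is for the full class of bounded affine maps.

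\section{Related Work}
\paragraph{Generalization of expression trees.}
Besides \citet{kay}, the closest result is that of \citet{nomura}.
They treat a fixed tree as a Lipschitz function of its constants, and they pay for the choice of tree by the square root of the logarithm of the number of trees.
Our bound has the same two-part form.
Their proof uses covering numbers, Dudley's entropy integral and a concentration-based union lemma, followed by the usual Rademacher risk bound.
We need none of these steps.

\paragraph{Contraction by replacement.}
Replacing one summand at a time inside an expected supremum is a known method.
\citet{meirzhang} used it to give a short proof of the scalar contraction inequality \citep{lt}.
\citet{maurer} extended it to vectors by dominating each increment with the mean absolute value of a random linear form, and he noted that Gaussian forms give the constant $\sqrt{\pi/2}$.
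\citet{mp} ran the replacement directly on the data together with a ghost sample.
Lemma~\ref{lem:swap} is an abstract form of this method, in which a standard convexity step takes the place of the ghost sample.
Our contribution is the choice of a comparison process for which one use of the lemma handles the loss, all levels of the tree and the choice of operators.

\paragraph{Sharp Khintchine inequality.}
Szarek's inequality enters only in Section~\ref{sec:depth}, where we reproduce the Fourier argument of \citet{lo}.
\citet{tt} recently gave other short proofs.

\section{Preliminaries}
\subsection{Learning setup}
The sample $S=((x_i,y_i))_{i=1}^n$ consists of independent draws from a distribution on $\cX\times\RR$, where $\cX\subset\RR^p$.
We write
\[
R(f)=\EE(f(x)-y)^2,\qquad \wh R_S(f)=\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2 .
\]
A random vector $Y$ is \emph{symmetric} if $-Y$ has the same law as $Y$.

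\subsection{Trees, labelings, and leaves}
The vocabulary $\Hb$ consists of $K$ fixed real functions of $b$ real arguments.
An operator of smaller arity ignores its extra arguments.
As in the proofs of \citet{kay}, the continuous parameters sit at the leaves.

\begin{definition}[Compositional classes]
Given a nonempty class $\Hc1$ of leaves, set
\[
\Hc d=\{h\circ(f_1,\dots,f_b):\ h\in\Hb,\ f_1,\dots,f_b\in\Hc{d-1}\}\qquad(d\ge2).
\]
\end{definition}

The underlying tree has $N=b^{d-1}$ leaves and $s=\sum_{j=0}^{d-2}b^j$ internal nodes.
Every hypothesis is thus of the form $f_t$ with $t=(\tau,g)$.
Here $\tau$ is one of the $K^s$ \emph{labelings} of the internal nodes by operators, and $g=(g_1,\dots,g_N)$ lists the leaves.

\begin{assumption}[Bounded affine leaves]\label{ass:leaves}
Inputs satisfy $\norm x_\infty\le X_{\max}$, and each leaf has the form $x\mapsto\theta^\top x+\theta_0$ with $\norm\theta_2\le W_{\max}$ and $|\theta_0|\le B_{\mathrm{leaf}}$.
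We put $A=W_{\max}X_{\max}\sqrt p+B_{\mathrm{leaf}}$.
\end{assumption}

\subsection{Two standard estimates}
Let $Z$ be a function of $n$ independent variables that changes by at most $\beta/n$ when any one of them is changed.
By the inequality of \citet{mcdiarmid}, with probability at least $1-\delta$,
\begin{equation}\label{eq:mcd}
Z\le\EE Z+\beta\sqrt{\frac{\log(1/\delta)}{2n}} .
\end{equation}
If each of $V_1,\dots,V_m$ is a sum of $n$ independent standard normals, or of $n$ independent uniform signs, then
\begin{equation}\label{eq:max}
\EE\max_kV_k\le\sqrt{2n\log m}.
\end{equation}
Indeed, $e^{a\EE\max_kV_k}\le\sum_k\EE e^{aV_k}\le me^{na^2/2}$ for every $a>0$, and we optimize over $a$.

\section{Main Theoretical Results}
The proof of the generalization bound needs one deterministic fact about trees and one comparison lemma.

\subsection{Lipschitz assumptions}
\begin{assumption}[Lipschitz operators]\label{ass:lip}
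Every $h\in\Hb$ satisfies $|h(u)-h(u')|\le L\norm{u-u'}_2$ on the admissible inputs.
These are the origin and the tuples $(f_1(x),\dots,f_b(x))$ with $x\in\cX$ and $f_1,\dots,f_b\in\Hc j$ for some $j<d$.
\end{assumption}

Including the origin costs nothing.
If it is not one of these tuples, we may define $h(0)$ by Lipschitz extension, which changes no hypothesis.
We put
\[
c=\max_{h\in\Hb}|h(0)|,\qquad M=\sup\{|f(x)|:\ f\in\Hc d,\ x\in\cX\}.
\]

\begin{proposition}[Stability of a whole tree]\label{prop:tree}
Under Assumptions~\ref{ass:leaves} and~\ref{ass:lip}, for every labeling $\tau$ and every $x\in\cX$,
\begin{equation}\label{eq:tree}
|f_{\tau,g}(x)-f_{\tau,g'}(x)|\le L^{d-1}\norm{g(x)-g'(x)}_2 .
\end{equation}
Moreover $M$ is finite, and $M\le\sqrt N\,L^{d-1}(A+(d-1)c)$ if $L\ge1$ or $c=0$.
\end{proposition}
\begin{proof}
The squared difference at an internal node is at most $L^2$ times the sum of the squared differences at its children.
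This gives \eqref{eq:tree}.
Leaves are bounded by $A$, and a node whose children are bounded by $m$ is bounded by $c+\sqrt b\,Lm$.
This gives the claims about $M$.
\end{proof}

\subsection{A swap lemma}
\begin{lemma}[Swapping summands]\label{lem:swap}
Let $T$ be a finite set, and let $z_1,\dots,z_n,\xi_1,\dots,\xi_n$ be independent random elements.
Let $U_i$ and $Y_i$ be integrable random vectors in $\RR^T$, where $U_i$ is a function of $z_i$ and $Y_i$ is a function of $(z_i,\xi_i)$.
Suppose that each $Y_i$ is symmetric and that, almost surely,
\begin{equation}\label{eq:dom}
|U_i(t)-U_i(t')|\le\EE_{\xi_i}|Y_i(t)-Y_i(t')|\qquad(t,t'\in T).
\end{equation}
Then, with $\lambda=2$,
\[
\EE\max_{t}\sum_{i=1}^n\big(\EE U_i(t)-U_i(t)\big)\le\lambda\,\EE\max_{t}\sum_{i=1}^nY_i(t).
\]
If each $U_i$ is also symmetric, this holds with $\lambda=1$.
\end{lemma}
\begin{proof}
Fix $\psi\in\RR^T$.
The function $J(u)=\max_t(\psi(t)+u(t))$ is convex, and its even part is
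\[
Q(u)=\tfrac12\big(J(u)+J(-u)\big)=\tfrac12\max_{t,t'}\big(\psi(t)+\psi(t')+|u(t)-u(t')|\big).
\]
We claim that
\begin{equation}\label{eq:swap}
\EE J(\EE U_i-U_i)\le\EE Q(\lambda U_i)\le\EE Q(\lambda Y_i)=\EE J(\lambda Y_i).
\end{equation}
For $\lambda=2$, the first step follows from $2J(\EE U_i-U_i)\le J(2\EE U_i)+J(-2U_i)$ and $J(2\EE U_i)\le\EE J(2U_i)$, both by convexity.
For symmetric $U_i$ and $\lambda=1$ it is an equality.
For the second step, insert \eqref{eq:dom} in the formula for $Q$ and move $\EE_{\xi_i}$ outside the maximum.
The third step is the symmetry of $Y_i$.

Now take $\psi=\sum_{j<i}\lambda Y_j+\sum_{j>i}(\EE U_j-U_j)$, which is independent of $(z_i,\xi_i)$, and condition on it.
By \eqref{eq:swap}, swapping the $i$th summand $\EE U_i-U_i$ for $\lambda Y_i$ does not decrease the expected maximum.
Do this for $i=1,\dots,n$.
\end{proof}

In each application below, the processes are continuous on a separable parameter set.
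The lemma then holds with suprema, by monotone convergence along finite subsets of a countable dense set.

\subsection{PAC-style generalization bound}
\begin{theorem}[Generalization of compositional trees]\label{thm:gen}
Suppose that Assumptions~\ref{ass:leaves} and~\ref{ass:lip} hold, and that $|y|\le B$ and $|f(x)|\le B$ almost surely for each $f\in\Hc d$.
Let $\delta\in(0,1)$.
With probability at least $1-\delta$, all $f\in\Hc d$ satisfy
\begin{equation}\label{eq:main}
R(f)\le\wh R_S(f)+\frac{\Gamma}{\sqrt n}+4B^2\sqrt{\frac{\log(1/\delta)}{2n}},
\qquad
\Gamma=4\sqrt{2\pi}\,B\Big((bL)^{d-1}A+2M\sqrt{s\log K}\Big).
\end{equation}
If $L\ge1$ or $c=0$, then
\begin{equation}\label{eq:gamma}
\Gamma\le4\sqrt{2\pi}\,B\,(bL)^{d-1}\big(A+(d-1)c\big)\Big(1+2\sqrt{(s/N)\log K}\Big).
\end{equation}
In particular, $\Gamma/\sqrt n=\mathcal O(BL^d/\sqrt n)$ for $L\ge1$, with a constant that depends only on $K,b,d,A$ and $c$.
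\end{theorem}
\begin{proof}
Let $z_i=(x_i,y_i)$.
Let $\xi_i$ consist of independent standard normals $\gamma_{iv}$, one for each leaf position $v$, and $\eta_{i\tau}$, one for each labeling $\tau$.
For $t=(\tau,g)$ set
\[
U_i(t)=(f_t(x_i)-y_i)^2,\qquad
G_i(t)=L^{d-1}\sum_{v=1}^N\gamma_{iv}\,g_v(x_i)+\sqrt2\,M\eta_{i\tau}.
\]
Given $z_i$, the increment $G_i(t)-G_i(t')$ is a centered normal with variance
\begin{equation}\label{eq:var}
L^{2(d-1)}\norm{g(x_i)-g'(x_i)}_2^2+4M^2\mathbf 1\{\tau\ne\tau'\}\ \ge\ |f_t(x_i)-f_{t'}(x_i)|^2 .
\end{equation}
The inequality follows from \eqref{eq:tree} if $\tau=\tau'$, and from the definition of $M$ otherwise.
The squared loss is $4B$-Lipschitz on $[-B,B]$, and a standard normal has mean absolute value $\sqrt{2/\pi}$.
Hence \eqref{eq:dom} holds with $Y_i=4B\sqrt{\pi/2}\,G_i$.
For $Z=\sup_f(R(f)-\wh R_S(f))$, Lemma~\ref{lem:swap} gives
\[
n\,\EE Z\le4\sqrt{2\pi}\,B\;\EE\sup_t\sum_{i=1}^nG_i(t).
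\]

We maximize over each leaf and over the labeling separately.
By Cauchy--Schwarz, each of the $N$ leaves contributes at most
\[
L^{d-1}\Big(W_{\max}\,\EE\Big\lVert\sum_i\gamma_{iv}x_i\Big\rVert_2+B_{\mathrm{leaf}}\,\EE\Big|\sum_i\gamma_{iv}\Big|\Big)\le L^{d-1}A\sqrt n .
\]
By \eqref{eq:max} with $m=K^s$, the labeling contributes at most $2M\sqrt{ns\log K}$.
Thus $\EE Z\le\Gamma/\sqrt n$.
The losses lie in $[0,4B^2]$, so \eqref{eq:mcd} applies with $\beta=4B^2$ and gives \eqref{eq:main}.
The bound on $M$ in Proposition~\ref{prop:tree} gives \eqref{eq:gamma}.
\end{proof}

\paragraph{Vocabulary and arity factors.}
We have $s/N\le1$ for $b\ge2$, and $s/N=d-1$ for $b=1$.
For $c=0$ and $b\ge2$, therefore,
\[
\Gamma\le4\sqrt{2\pi}\,\big(1+2\sqrt{\log K}\big)\,AB\,(bL)^{d-1}.
\]
The level-by-level argument gives $8AB(Kb\sqrt2\,L)^{d-1}$ in the same place.

\subsection{From generalization to sample complexity}
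\begin{corollary}[Excess risk and sample size]\label{cor:erm}
In the setting of Theorem~\ref{thm:gen}, with probability at least $1-\delta$, every empirical risk minimizer $\wh f$ satisfies
\[
R(\wh f)-\inf_{f\in\Hc d}R(f)\le\frac\Gamma{\sqrt n}+8B^2\sqrt{\frac{\log(1/\delta)}{2n}} .
\]
The right side is at most $\epsilon$ once $n\ge(4\Gamma^2+128B^4\log(1/\delta))/\epsilon^2$.
\end{corollary}
\begin{proof}
For a fixed $f_0\in\Hc d$ we have $R(\wh f)-R(f_0)\le Z+\wh R_S(f_0)-R(f_0)$.
The right side has mean $\EE Z\le\Gamma/\sqrt n$ and satisfies \eqref{eq:mcd} with $\beta=8B^2$.
Let $R(f_0)$ decrease to the infimum along a sequence.
The resulting events for $R(\wh f)$ decrease, so their intersection has probability at least $1-\delta$.
\end{proof}

\subsection{A Rademacher view: recovering the depth bound}\label{sec:depth}
Nothing above depends on this subsection.
It recovers Theorem~4.7 and Corollary~4.8 of \citet{kay}.
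With independent uniform signs $\sigma_i$, write
\[
\Rad_S(\cF)=\frac1n\,\EE_\sigma\sup_{f\in\cF}\sum_{i=1}^n\sigma_if(x_i),\qquad\Rad_n(\cF)=\EE_S\Rad_S(\cF).
\]

\begin{theorem}[Depth bound for every arity]\label{thm:depth}
Suppose that Assumption~\ref{ass:lip} holds, that $h(0)=0$ for all $h\in\Hb$, and that $0\in\Hc1$.
The leaves need not be affine.
For every sample $S$ on which the leaves are uniformly bounded,
\[
\Rad_S(\Hc d)\le(Kb\sqrt2\,L)^{d-1}\,\Rad_S(\Hc1).
\]
\end{theorem}
\begin{proof}
For $w\in\RR^m$ and independent uniform signs $\varepsilon_j$, put $\phi=|\sum_j\varepsilon_jw_j|$.
We first prove Szarek's inequality,
\begin{equation}\label{eq:szarek}
\norm w_2\le\sqrt2\,\EE\phi .
\end{equation}
For $m=2$, which suffices for binary trees, it is immediate from $\EE\phi=\max(|w_1|,|w_2|)$.
In general, following \citet{lo}, expand $\phi=\sum_Ia_I\prod_{j\in I}\varepsilon_j$ over subsets $I$ of $\{1,\dots,m\}$.
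Since $\phi$ is even, $a_I=0$ when $|I|=1$.
Flipping $\varepsilon_j$ changes $\phi$ by at most $2|w_j|$, so $\sum_{I\ni j}a_I^2\le w_j^2$ by Parseval's identity.
Hence
\[
2\big(\norm w_2^2-(\EE\phi)^2\big)=2\sum_{|I|\ge2}a_I^2\le\sum_I|I|\,a_I^2\le\norm w_2^2,
\]
which is \eqref{eq:szarek}.

Now let $d\ge2$, fix $h\in\Hb$, and let $t=(f_1,\dots,f_b)$ range over $(\Hc{d-1})^b$, with each function identified with its values on $S$.
By \eqref{eq:szarek}, the symmetric vectors
\[
U_i(t)=-\sigma_ih(t(x_i)),\qquad Y_i(t)=\sqrt2\,L\sum_{j=1}^b\varepsilon_{ij}f_j(x_i)
\]
satisfy \eqref{eq:dom}, with $z_i=\sigma_i$ and fresh signs $\xi_i=(\varepsilon_{ij})_j$.
Lemma~\ref{lem:swap} with $\lambda=1$ gives
\[
\EE\sup_t\sum_i\sigma_ih(t(x_i))\le\sqrt2\,Lb\,n\,\Rad_S(\Hc{d-1}).
\]
By induction $0\in\Hc{d-1}$, so the supremum on the left is nonnegative for every $h$ and every choice of signs.
Its maximum over $h$ is therefore at most its sum over $h$.
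Thus $\Rad_S(\Hc d)\le Kb\sqrt2\,L\,\Rad_S(\Hc{d-1})$, and we iterate.
\end{proof}

\begin{remark}[Risk in terms of leaf complexity]
Choosing $Y_i(t)=4B\sigma_if_t(x_i)$ in the proof of Theorem~\ref{thm:gen} gives $\EE Z\le8B\,\Rad_n(\Hc d)$.
When both theorems apply, $\Gamma/\sqrt n$ in \eqref{eq:main} may therefore be replaced by $8B(Kb\sqrt2\,L)^{d-1}\Rad_n(\Hc1)$.
This is the explicit term behind the $\mathcal O(\cdot)$ of \citet{kay}.
\end{remark}

\begin{remark}[A depth bound without centering]
Replace the normals in $G_i$ by signs.
By \eqref{eq:var} and \eqref{eq:szarek}, Lemma~\ref{lem:swap} applies on a fixed sample to $U_i(t)=-\sigma_if_t(x_i)$ and $Y_i=\sqrt2\,G_i$, with $\lambda=1$.
Together with \eqref{eq:max}, this gives
\[
\Rad_S(\Hc d)\le\sqrt2\,(bL)^{d-1}\Rad_S(\Hc1)+2M\sqrt{2s\log K/n}
\]
under Assumptions~\ref{ass:leaves} and~\ref{ass:lip} alone.
\end{remark}

\section{Conclusion}
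The generalization bound for compositional function trees follows from a single comparison.
The increments of the loss are dominated by a Gaussian process that is linear in the leaves, and the choice of operators adds only one term to that process.
Treating the tree as a whole removes the level-by-level recursion, together with its centering requirement and its factor $(\sqrt2K)^{d-1}$.

\begin{thebibliography}{10}

\bibitem[Kocabay et~al.(2026)]{kay}
Kocabay, \c{S}.~T., Akku\c{s}, T.~R., and Yal\c{c}{\i}n, K.
Sample complexity of scientific discovery: PAC learnability of compositional function trees.
2nd Workshop on Compositional Learning at ICML, 2026. arXiv:2606.29331.

\bibitem[Lata{\l}a and Oleszkiewicz(1994)]{lo}
Lata{\l}a, R. and Oleszkiewicz, K.
On the best constant in the Khinchin--Kahane inequality.
\emph{Studia Mathematica}, 109(1):101--104, 1994.

\bibitem[Ledoux and Talagrand(1991)]{lt}
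Ledoux, M. and Talagrand, M.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Maurer(2016)]{maurer}
Maurer, A.
A vector-contraction inequality for Rademacher complexities.
In \emph{Algorithmic Learning Theory}, 2016. arXiv:1605.00251.

\bibitem[Maurer and Pontil(2019)]{mp}
Maurer, A. and Pontil, M.
Uniform concentration and symmetrization for weak interactions.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.01911.

\bibitem[McDiarmid(1989)]{mcdiarmid}
McDiarmid, C.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pp.~148--188. Cambridge University Press, 1989.

\bibitem[Meir and Zhang(2003)]{meirzhang}
Meir, R. and Zhang, T.
Generalization error bounds for Bayesian mixture algorithms.
\emph{Journal of Machine Learning Research}, 4:839--860, 2003.

\bibitem[Nomura et~al.(2026)]{nomura}
Nomura, M., Hamano, R., and Ono, I.
On the generalization bounds of symbolic regression with genetic programming, 2026. arXiv:2604.17402.

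\bibitem[Szarek(1976)]{szarek}
Szarek, S.~J.
On the best constants in the Khinchin inequality.
\emph{Studia Mathematica}, 58(2):197--208, 1976.

\bibitem[Tang and Tkocz(2026)]{tt}
Tang, C. and Tkocz, T.
Szarek and Ball made simple, 2026. arXiv:2610.28384.

\end{thebibliography}

\appendix
\section{Why the Printed Statements Need Correction}\label{app:examples}

\subsection{The confidence coefficient}
Let $d=1$, let the leaves be the constants in $[-B,B]$, and let $y=\pm B$ with equal probability.
For $f\equiv B$ we have $R(f)-\wh R_S(f)=\frac{2B}n\sum_iy_i$.
After multiplication by $\sqrt n$, this converges in law to a centered normal with standard deviation $2B^2$.
Suppose that the gap is at most
\[
\frac C{\sqrt n}+\kappa B^2\sqrt{\frac{\log(1/\delta)}{2n}}
\]
with probability at least $1-\delta$, where $C$ does not depend on $n$ or $\delta$.
Letting $n\to\infty$ gives $2B^2q_\delta\le C+\kappa B^2\sqrt{\log(1/\delta)/2}$, where $q_\delta$ is the upper $\delta$-quantile of a standard normal.
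Since $q_\delta\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$, we get $\kappa\ge4$.
So the printed value $\kappa=1$ fails, and the coefficient in \eqref{eq:main} is optimal.

\subsection{Small Lipschitz constants}
In the same example take $n=1$.
The hypothesis $f\equiv y_1$ always has gap $2B^2$.
The vocabulary does not affect $\Hc1$, so $L$ can be arbitrarily small.
For fixed $C$, the quantity $CBL+4B^2\sqrt{\log(1/\delta)/2}$ tends to zero as $L\to0$ and $\delta\to1$.
The form $\mathcal O(BL^d/\sqrt n)$ therefore cannot hold uniformly over small $L$.

\subsection{Centering in the depth bound}
Take $n=1$ and $d=2$.
With vocabulary $\{\sin,\cos\}$ and the constants in $[-\rho,\rho]$ as leaves, $\Hc2$ contains the constants $0$ and $1$.
Then $\Rad_S(\Hc2)\ge\frac12$ while $\Rad_S(\Hc1)=\rho$, so the multiplicative bound fails for small $\rho$.
The hypothesis $h(0)=0$ thus cannot be dropped from Theorem~\ref{thm:depth}.

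With vocabulary $\{+,\times\}$ and the constant $1$ as the only leaf, $\Hc2=\{1,2\}$.
Then $\Rad_S(\Hc2)=\frac12$ while $\Rad_S(\Hc1)=0$, so the hypothesis $0\in\Hc1$ cannot be dropped either.
In both examples the step that fails is the union lemma of \citet[Lemma~4.6]{kay}, which bounds a maximum by a sum whose terms may be negative.
Theorem~\ref{thm:gen} needs neither hypothesis.

\end{document}
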